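\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bZ}{\mathbf{Z}}

\title{A Three-Halves Law for Optimized\\ Kernel-Based Two-Sample Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many procedures compare two distributions by maximizing a kernel-based statistic, such as Maximum Mean Discrepancy (MMD) or Energy Distance (ED), over a class of kernels or feature maps. A uniform concentration inequality is then used to separate the maximum from noise. Kernel tests are known to be nearly optimal against several specific families of alternatives. We determine how much this approach can lose against an arbitrary family.

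If any test detects a family of alternatives with $n$ observations, then $O(n^{3/2})$ observations suffice for a maximized MMD, over a class chosen without seeing the sample labels, to exceed its own uniform concentration bound. Nothing is assumed about the sample space or the distributions. Conversely, some alternatives that are detectable with $n$ observations require order $n^{3/2}/\log^3 n$ observations for every kernel class, even if the concentration bound is sharp up to a factor $1+\epsilon$. For sample averages, including the biased MMD estimator, the lower bound has exponent $2$. The upper bound rests on a new entropy inequality for random vectors with Hanson--Wright tails.
\end{abstract}

\section{Introduction}

Methods that compare two distributions often search for the representation in which the two look most different. The difference is usually measured by Maximum Mean Discrepancy (MMD; \citealp{gretton}) or by a statistic that reduces to it, such as Energy Distance (ED; \citealp{sejdinovic}). The search also fits noise, so its result must be compared with a bound that holds for all candidates at once. \citet{nihuo} proved such a uniform concentration inequality for kernel-based statistics over general function classes.

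An inequality of this kind says when a given class is small enough. It leaves open whether a class exists that is both small enough and rich enough for the problem at hand. If a difference between two distributions can be detected at all, can it be detected by optimizing a kernel-based statistic, and at what cost in sample size?

To state our answer, let $\widehat\gamma_k^2$ be the U-statistic estimator of the squared MMD with kernel $k$, computed from $N$ observations of $P$ and $N$ observations of $Q$. Let $\mathcal K$ be a class of kernels, which may depend on the data but not on the sample labels. Let $\tau_\alpha$ be the best bound on $\sup_{k\in\mathcal K}|\widehat\gamma_k^2|$, at confidence $1-\alpha$ under $P=Q$, that a moment or Chernoff argument can give. For a fixed margin $\kappa>1$, we ask when one can achieve
\begin{equation}\label{eq:goal}
\Pr\Big(\sup_{k\in\mathcal K}\widehat\gamma_k^2>\kappa\,\tau_\alpha\Big)\ge \frac23
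\qquad\text{for all }(P,Q)\in\mathcal A,
\end{equation}
where $\mathcal A$ is an arbitrary set of alternatives that some test detects with $n$ observations. Our results are the following.
\begin{enumerate}
\item \emph{A universal upper bound.} For every such $\mathcal A$, some class achieves \eqref{eq:goal} with $N=O(n^{3/2})$. The class can be taken to consist of Gaussian MMDs, or of energy distances, composed with feature maps.
\item \emph{A matching lower bound.} For some such $\mathcal A$, no class achieves \eqref{eq:goal} unless $N\gtrsim n^{3/2}/\log^3n$. Thus the approach can be polynomially suboptimal, and its worst-case exponent is exactly $3/2$.
\item \emph{Other orders.} For maxima of statistics of order $r$, the lower bound has exponent $1+1/r$. In particular, the unbiased and biased MMD estimators have different worst-case exponents.
\end{enumerate}

Section~\ref{sec:motivation} defines the procedures that we study, and Section~\ref{sec:existing} reviews earlier guarantees for them. Section~\ref{sec:main} states the two bounds and the entropy inequality behind the first. Section~\ref{sec:applications} applies them to particular statistics and problems. Section~\ref{sec:alternative} compares other estimators and calibrations, and Section~\ref{sec:conclusion} concludes. The main proofs are in Appendix~\ref{sec:proofs}.

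\section{Motivation}\label{sec:motivation}

We observe independent samples $X_1,\dots,X_N\sim P$ and $Y_1,\dots,Y_N\sim Q$ from a measurable space $\mathcal X$. A \emph{test} is a $[0,1]$-valued function of the samples, read as a rejection probability. It has \emph{level} $\alpha$ if its expectation is at most $\alpha$ whenever $P=Q$. To break ties, we attach an independent uniform mark in $[0,1]$ to every observation. This does not change the testing problem, and it makes the observations almost surely distinct.

\subsection{Maximum Mean Discrepancy and its estimator}

\begin{definition}[MMD; \citealp{gretton}]
For a positive semidefinite kernel $k$, let $\gamma_k^2(P,Q)=\iint k\,d(P-Q)\,d(P-Q)$. Its U-statistic estimator is
\[
\widehat\gamma_k^2=\frac1{N(N-1)}\sum_{i\ne j}\big[k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(Y_i,X_j)\big].
\]
\end{definition}

It is convenient to separate the observations from their labels. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$. Put $(U_i,V_i)=(X_i,Y_i)$ if $\sigma_i=1$, and $(U_i,V_i)=(Y_i,X_i)$ otherwise. We call $\bZ=(U_i,V_i)_{i\le N}$ the \emph{blinded data}. Then
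\begin{equation}\label{eq:form}
\widehat\gamma_k^2=\sigma^\top G_k\sigma,\qquad
(G_k)_{ij}=\frac{k(U_i,U_j)+k(V_i,V_j)-k(U_i,V_j)-k(V_i,U_j)}{N(N-1)}\,\mathbf 1_{i\ne j}.
\end{equation}
If $P=Q$, then $\sigma$ is independent of $\bZ$. This is the basis of the wild bootstrap \citep{fromont}.

\subsection{Generalized MMD with kernel selection}

The generalized MMD of \citet{sriperumbudur} is the supremum of $\gamma_k$ over a class of kernels. Optimizing a feature map $h$ is the case of the kernels $k(h(x),h(y))$. As in \citet{biggs}, we allow the class to be chosen from unlabeled data.

\begin{definition}[Kernel classes and classes of order $r$]
A \emph{kernel class} assigns to $\bZ$ a set $\mathcal K$ of kernels. For $s\in\{\pm1\}^N$ we write $\Gamma(s)=\sup_{k\in\mathcal K}|s^\top G_ks|$. More generally, a \emph{class of order $r$} assigns to $\bZ$ a set $\mathcal G$ of homogeneous multilinear polynomials of degree $r$, and $\Gamma(s)=\sup_{G\in\mathcal G}|G(s)|$. We require $\Gamma$ to be finite and measurable in $\bZ$.
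\end{definition}

Kernel classes have order two. Classes of sample averages $N^{-1}\sum_i(f(X_i)-f(Y_i))$ have order one. Fixed classes are included in both cases.

When $P=Q$, the value $\Gamma(\sigma)$ is the uniform deviation $\sup_k|\widehat\gamma_k^2-\gamma_k^2|$. To avoid committing to one concentration inequality, we use the following bound for it. Throughout, $\varepsilon$ denotes a uniform sign vector independent of $\bZ$.

\begin{definition}[Concentration test]
For $\alpha\in(0,1)$, let
\[
\tau_\alpha=\inf_{x\in\R}\Big\{x+\alpha^{-1}\,\E_\varepsilon\big(\Gamma(\varepsilon)-x\big)_+\Big\}.
\]
The \emph{concentration test} with margin $\kappa\ge1$ rejects when $\Gamma(\sigma)>\kappa\tau_\alpha$.
\end{definition}

The number $\tau_\alpha$ is the average of the top $\alpha$-fraction of the distribution of $\Gamma(\varepsilon)$ \citep{rockafellar}. By Lemma~\ref{lem:cvar}, the test has level $\alpha$, and Markov's inequality for a nonnegative, convex, strictly increasing function of $\Gamma(\varepsilon)$ never gives a threshold below $\tau_\alpha$. Hence no moment bound or Chernoff bound improves on it. Penalties that vary with the kernel are covered by dividing each kernel by its penalty.

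\section{Existing guarantees and their limitation}\label{sec:existing}

\subsection{Ni and Huo (2024)}

Let $k$ be Lipschitz with constant $l$ and bounded by $\nu$, and let $\mathcal H$ be a class of feature maps with finite covering numbers. Extending \citet{bartlett} and \citet{maurer}, \citet{nihuo} show that, with probability $1-\alpha$, the error of the squared MMD estimator is at most a constant times
\[
\frac{l\,\E\,\mathcal G(\mathcal H)}{N}+\nu\sqrt{\frac{\log(2/\alpha)}{N}}
\]
for all $h\in\mathcal H$. Here $\mathcal G(\mathcal H)$ is the Gaussian complexity of $\mathcal H$ on the sample. This justifies optimizing over $\mathcal H$, but it does not compare the result with other procedures.

\subsection{Schrab et al.\ (2023) and related optimality results}

\citet{schrab} aggregate MMD tests over bandwidths. Their test attains the minimax separation rate over Sobolev balls, up to an iterated logarithm, for bounded densities. Other optimality results for kernel tests include \citet{fromont}, \citet{liyuan}, \citet{hagrass} and \citet{choi}. Each treats alternatives described by a smoothness condition or by a given kernel. \citet{zhu} obtain optimal error exponents for fixed $P$ and $Q$ as $N\to\infty$, which does not bound the sample size at which detection begins.

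\subsection{Need for a new argument}

\begin{enumerate}
\item \emph{Upper bounds.} The results above start from the geometry of the alternatives and design kernels to fit it. An arbitrary set of alternatives has no such description. The kernels must be extracted from a test about which we know only its sample size.
\item \emph{Lower bounds.} Showing that a particular kernel is suboptimal does not exclude a better class. We need to rule out all classes, including those built from the blinded data. \citet{nagarajan} prove limitations of a similar spirit for uniform convergence in classification, for particular learning algorithms.
\end{enumerate}

\section{Main result: The cost of uniform concentration}\label{sec:main}

We write $\E_{P,Q}$ and $\Pr_{P,Q}$ when the samples come from $P$ and $Q$, and $\bar P=(P+Q)/2$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$.

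\subsection{Main result}

\begin{theorem}[Upper bound]\label{thm:upper}
There are universal constants $C,c>0$ with the following property. Let $\phi$ be any test based on $n$ observations from each sample. Let $\alpha\in(0,1)$, $\kappa\ge1$ and
\[
N\ge C\,\kappa\,\log(e/\alpha)\,n^{3/2}.
\]
Then there is a finite kernel class $\mathcal K$ such that
\[
\Pr\nolimits_{P,Q}\Big(\sup_{k\in\mathcal K}\widehat\gamma_k^2>\kappa\tau_\alpha\Big)\ge1-e^{-cN/n}
\]
for every pair $(P,Q)$ with $\E_{P,Q}\,\phi\ge \E_{\bar P,\bar P}\,\phi+1/6$.
\end{theorem}

A single class therefore detects every alternative that $\phi$ detects. No density, moment or smoothness condition is involved.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix an integer $r\ge1$ and $\epsilon\in(0,1)$. There is $c=c(r,\epsilon)>0$ such that the following holds for all large $n$. There exist a finite space $\mathcal X$ and a test $\phi$ of level $1/4$, based on $n$ observations from each sample, such that for every
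\[
N\le c\,\big(n/\log^2n\big)^{1+1/r},
\]
every $\alpha\in(0,1)$ and every class of order $r$, some pair $(P,Q)$ satisfies
\[
\E_{P,Q}\,\phi\ge\frac23
\qquad\text{and}\qquad
\Pr\nolimits_{P,Q}\big(\Gamma(\sigma)>(1+\epsilon)\tau_\alpha\big)\le\alpha+\epsilon .
\]
\end{theorem}

For $r=2$ the two theorems match up to a factor $\log^3n$. Below the lower bound, the worst-case power of every concentration test is essentially its level.

\subsection{Discussion: An entropy inequality}

For a symmetric matrix $A$, put $q_A(x)=x^\top Ax-\tr A$. We say that a random vector $\xi\in\R^N$ satisfies $\mathrm{HW}(\lambda)$ if
\begin{equation}\label{eq:HW}
\E\exp\big(q_A(\xi)/\lambda\big)\le5\exp\big(\|A\|_F^2\big)
\qquad\text{for all symmetric $A$ with }\|A\|_{\op}\le1 .
\end{equation}
This is the conclusion of the Hanson--Wright inequality, with no independence assumed. By duality, if no kernel class detects a set of label vectors, then some distribution on that set satisfies \eqref{eq:HW}. The next theorem shows that such a distribution is hard to detect by any means. Let $\mathcal N$ be the standard Gaussian law on $\R^N$.

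\begin{theorem}[Entropy inequality]\label{thm:entropy}
Let $\xi\in\R^N$ be a bounded random vector with $\E|\xi|^2\le N$ that satisfies $\mathrm{HW}(\lambda)$ for some $\lambda\ge1$. Let $g\sim\mathcal N$ be independent of $\xi$. Then, for a universal constant $C_1\ge8$ and all $t\in(0,1/2]$,
\[
\KL\big(\mathrm{Law}(\sqrt t\,\xi+\sqrt{1-t}\,g)\,\big\|\,\mathcal N\big)\le1+C_1\lambda^2Nt^3 .
\]
\end{theorem}

The divergence stays bounded up to $t\asymp N^{-1/3}$. Observing all $N$ labels at this signal-to-noise ratio plays the role of observing $Nt\asymp N^{2/3}$ of them exactly, which explains the exponent $3/2$.

\citet{chen} show that, for a fixed distribution, the asymptotic decay of such divergences is set by the number of matching moments. Theorem~\ref{thm:entropy} is non-asymptotic and linear in the dimension, although its hypothesis concerns only quadratic forms. By Theorem~\ref{thm:lower}, the power $t^3$ cannot be raised.

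\subsection{Discussion: Scope of the two bounds}

Theorem~\ref{thm:upper} is a statement about sample size. Its class depends on $\phi$ and on the blinded data, may be exponentially large, and is specified only at the observed points. We do not provide an efficient algorithm.

The alternatives in Theorem~\ref{thm:lower} are built for the purpose. The unlabeled observations carry weak information about products of $r+1$ labels and none about fewer. The theorem rules out a general guarantee with a smaller exponent. It makes no claim about a particular smoothness class.

\section{Applications to kernel-based statistics and methods}\label{sec:applications}

\subsection{Gaussian MMD and energy distance with learned features}

Theorem~\ref{thm:upper} does not require unusual kernels.

\begin{lemma}\label{lem:realize}
Let $k_0$ be the Gaussian kernel $e^{-|x-y|^2}$ or the distance-induced kernel $(|x|+|y|-|x-y|)/2$ on $\R^{2N}$. Let $\mathcal B$ be a finite set of symmetric $N\times N$ matrices with zero diagonal. There is $\theta>0$ such that, for every $B\in\mathcal B$ and all blinded data with distinct entries, some feature map $h$ makes $k(x,y)=k_0(h(x),h(y))$ satisfy $G_k=\theta B$.
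\end{lemma}

The proof is in Appendix~\ref{sec:proof-realize}. The proof of Theorem~\ref{thm:upper} uses this lemma to build its class. The resulting statistic is a maximum of Gaussian MMDs, or of energy distances, over feature maps, which is the form studied by \citet{nihuo}.

\subsection{Minimax sample size of kernel selection}

For a set $\mathcal A$ of pairs $(P,Q)$, let $n^*(\mathcal A)$ be the least sample size at which some test has level $1/3$ and power $2/3$ on $\mathcal A$. Let $N^*(\mathcal A)$ be the same quantity for concentration tests based on kernel classes, with $\alpha=1/3$ and $\kappa=2$. Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $r=2$ and $\epsilon=1/4$, give the following.

\begin{corollary}[Three-halves law]\label{cor:law}
There are universal $c,C>0$ such that, for all large $n$,
\[
c\,\frac{n^{3/2}}{\log^3n}\ \le\ \sup\big\{N^*(\mathcal A):\ n^*(\mathcal A)\le n\big\}\ \le\ C\,n^{3/2},
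\]
where the supremum is over all sample spaces and all sets of alternatives.
\end{corollary}

\subsection{Generative models, independence and fairness}

Let $\phi_0$ be a one-sample test with $n$ observations and level $1/3$ for a model $\mathcal Q$. Put $\phi=(1+\phi_0(X_1,\dots,X_n)-\phi_0(Y_1,\dots,Y_n))/2$. Its expectation is $1/2$ when the two laws agree. It is at least $2/3$ when $Q\in\mathcal Q$ and $\phi_0$ has power $2/3$ at $P$. Theorem~\ref{thm:upper} therefore applies.

\begin{corollary}[Model criticism]
For fixed $\alpha$ and $\kappa$, a concentration test with one kernel class and $O(n^{3/2})$ observations from each sample distinguishes every $Q\in\mathcal Q$ from every $P$ at which $\phi_0$ has power $2/3$.
\end{corollary}

When $\mathcal Q$ is a family of generators, the test compares real and generated samples. When $\mathcal Q$ is the family of product laws, it compares a joint law with the product of its marginals, using kernels that need not be of product form. Auditing demographic parity is already a two-sample problem, so Corollary~\ref{cor:law} bounds its cost directly.

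\section{Alternative approaches}\label{sec:alternative}

\subsection{Sample averages and the biased estimator}

The biased MMD estimator is the supremum of $N^{-1}\sum_i(f(X_i)-f(Y_i))$ over the unit ball of a reproducing kernel Hilbert space. Its maximum over a kernel class is therefore given by a class of order one. The same holds for the plug-in estimator of any integral probability metric. By Theorem~\ref{thm:lower}, concentration tests based on these statistics can require order $n^2/\log^4n$ observations. Removing the diagonal terms lowers the worst-case exponent to $3/2$. This difference is not visible in the bounds of \citet{nihuo}, which have the same leading terms for both estimators.

\subsection{Exact calibration and sample splitting}

The margin $1+\epsilon$ in Theorem~\ref{thm:lower} cannot be removed. Let $N\ge3$, and let $R=-R$ be any set of sign vectors with uniform probability at most $\alpha/2$. For the class of off-diagonal parts of the matrices $ss^\top$, $s\in R$, the function $\Gamma$ attains its maximum exactly on $R$. Hence $\Gamma>\tau_\alpha$ on $R$. With no margin, a class can simply list the rejection region of another test.

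Our lower bound accordingly does not apply to exact permutation calibration of such classes. It also does not apply to tests that learn a kernel from the labels of one part of the data and evaluate it on the rest \citep{liu}.

\section{Conclusion}\label{sec:conclusion}

Optimizing a kernel-based statistic and comparing it with a uniform concentration bound solves every two-sample problem that can be solved at all. In the worst case, it raises the required sample size from $n$ to $n^{3/2}$, up to logarithms. We leave open the logarithmic gap, whether the exponent $1+1/r$ is attained for $r\ge3$, and the worst-case cost for classes fixed before any data are seen.

\appendix
\section{Technical Proofs}\label{sec:proofs}

After the preliminary results, we prove Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower}, Theorem~\ref{thm:entropy} and Lemma~\ref{lem:realize}, in this order. The first proof uses the last two results, whose proofs are independent of it.

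\subsection{Preliminary results}

We use four standard facts.
\begin{enumerate}
\item[(F1)] \emph{Gibbs variational principle.} For probability measures $\mu,\nu$ and a function $f$, we have $\int f\,d\nu-\KL(\nu\|\mu)\le\log\int e^f\,d\mu$, with equality when $d\nu\propto e^f\,d\mu$.
\item[(F2)] \emph{Hanson--Wright bound} \citep[proof of Theorem~1.1]{rudelson}. There is a universal $c_0\in(0,1)$ such that $\E\exp(c_0q_A(\varepsilon))\le\exp(\|A\|_F^2)$ for all symmetric $A$ with $\|A\|_{\op}\le1$.
\item[(F3)] \emph{Hoeffding's inequality} \citep[Section~5]{hoeffding}. A U-statistic $S$ of order $b$ on $N$ i.i.d.\ variables, with kernel in $[-1,1]$, satisfies $\Pr(S\le\E S-x)\le\exp(-\lfloor N/b\rfloor x^2/2)$ for $x>0$.
\item[(F4)] \emph{Ornstein--Uhlenbeck identities} \citep[Chapter~5]{bakry}. Let $\xi$ be bounded, let $W=\sqrt t\,\xi+\sqrt{1-t}\,g$ for $t\in(0,1)$, and let $\varphi$ be the logarithm of the density of $W$ with respect to $\mathcal N$. Put
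\[
D(t)=\E\varphi(W),\qquad u(t)=\E|\nabla\varphi(W)|^2,\qquad v(t)=\E\|\nabla^2\varphi(W)\|_F^2 .
\]
Then $D\le u/2$ and $tu'=u+v$. These are the logarithmic Sobolev inequality and the Bakry--\'Emery identity, the latter at semigroup time $-\frac12\log t$.
\end{enumerate}

\begin{lemma}\label{lem:cvar}
Condition on $\bZ$.
\begin{enumerate}
\item[(a)] For every convex $\Phi\ge0$, we have $\alpha\,\Phi(\tau_\alpha)\le\E\Phi(\Gamma(\varepsilon))$.
\item[(b)] If $S\le\E[\Gamma(\varepsilon)\mid\mathcal F]$ for some $\sigma$-field $\mathcal F$, then $\Pr(S>\tau_\alpha)\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\tau_\alpha$ is the average of the quantile function of $\Gamma(\varepsilon)$ over $[1-\alpha,1]$, so (a) follows from Jensen's inequality. For (b), let $y>\tau_\alpha$. There is $x<y$ with $\E(\Gamma(\varepsilon)-x)_+\le\alpha(y-x)$. Jensen's and Markov's inequalities give $\Pr(S\ge y)\le\alpha$. Now let $y\downarrow\tau_\alpha$.
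\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $b=8n$ and $\lambda=\kappa c_0^{-1}\log(3e/\alpha)$.

\emph{Step 1: From the test to a polynomial.}
Define a function $\psi$ of $b$ labeled points as follows. If each label occurs at least $n$ times, apply $\phi$ to the first $n$ points with label $+1$ and the first $n$ points with label $-1$. Otherwise put $\psi=0$. For uniform labels, the first case has probability $\pi_0\ge1-2e^{-9n/4}\ge3/4$.

For an ordered tuple $J$ of $b$ distinct indices, let
\[
\psi_J(s)=\psi(U_J,s_J)-\E_\varepsilon\psi(U_J,\varepsilon_J),\qquad s\in\{\pm1\}^N .
\]
Let $F$ be the average of $\psi_J$ over all $J$, and let $T=\{s:F(s)\ge1/16\}$. Both depend only on $\phi$ and $\bZ$.

The pairs $(U_i,\sigma_i)$ are i.i.d., and $U_i\sim\bar P$. Thus $F(\sigma)$ is a U-statistic with mean $\pi_0(\E_{P,Q}\phi-\E_{\bar P,\bar P}\phi)\ge1/8$. By (F3),
\begin{equation}\label{eq:inT}
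\Pr\nolimits_{P,Q}(\sigma\notin T)\le\exp\big(-\lfloor N/b\rfloor/512\big).
\end{equation}

Now fix $\bZ$ and write $F(s)=\sum_{I\ne\emptyset}c_Is^I$, where $s^I=\prod_{i\in I}s_i$. The Fourier coefficient of $\psi_J$ at $I$ vanishes unless $I\subseteq J$, which holds for at most a fraction $(b/N)^{|I|}$ of the tuples. Also $\E\psi_J(\varepsilon)^2\le1/4$. Cauchy--Schwarz and Parseval's identity give
\begin{equation}\label{eq:fourier}
\sum_{I\ne\emptyset}(N/b)^{|I|}c_I^2\le\frac14 .
\end{equation}

\emph{Step 2: No distribution on $T$ satisfies $\mathrm{HW}(\lambda)$.}
Suppose that $\xi\in T$ satisfies $\mathrm{HW}(\lambda)$. Let $t=(C_1\lambda^2N)^{-1/3}$ and $W=\sqrt t\,\xi+\sqrt{1-t}\,g$. Theorem~\ref{thm:entropy} gives $\KL(\mathrm{Law}(W)\|\mathcal N)\le2$. If the constant $C$ in the theorem is large enough, then
\[
Nt=C_1^{-1/3}(N/\lambda)^{2/3}\ge1000\,b .
\]
Extend $F$ multilinearly to $\mathbb C^N$. With an independent $g'\sim\mathcal N$, define
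\[
\Psi(w)=\E_{g'}\Big|F\Big(\frac{w+\mathrm i\sqrt{1-t}\,g'}{\sqrt t}\Big)\Big|^2 .
\]
When $w\sim\mathcal N$, the coordinates of the argument are independent and centered, with second absolute moment at most $2/t$. Since $F$ has no constant term, \eqref{eq:fourier} gives
\[
\int\Psi\,d\mathcal N\le\sum_{I\ne\emptyset}(2/t)^{|I|}c_I^2\le\frac{b}{2Nt}\le\frac1{2000}.
\]
When $w=W$, the argument is $\xi+\zeta$ with $\zeta=\sqrt{(1-t)/t}\,(g+\mathrm ig')$. The law of $\zeta$ is invariant under multiplication by complex numbers of modulus one, and $z\mapsto\log|F(\xi+z\zeta)|$ is subharmonic. Therefore
\[
\E\log\Psi(W)\ge\E\log|F(\xi+\zeta)|^2\ge\E\log F(\xi)^2\ge\log(1/256).
\]
Applying (F1) to $\log\Psi$ yields $1/256\le e^2/2000$, which is false.

\emph{Step 3: Construction of the class.}
If $T$ is empty, take $\mathcal B=\{0\}$ in the last paragraph below. Otherwise, Step 2 shows that for every distribution $\mu$ on $T$ there is a symmetric $A$ with $\|A\|_{\op}\le1$ and
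\[
\int\exp\big(q_A(s)/\lambda-\|A\|_F^2\big)\,\mu(ds)>5 .
\]
By compactness of the simplex, finitely many matrices suffice for all $\mu$. The minimax theorem gives a distribution $\omega$ on these matrices such that
\[
\int\exp\big(q_A(s)/\lambda-\|A\|_F^2\big)\,\omega(dA)>5\qquad\text{for all }s\in T .
\]
We turn this average into a maximum through Gibbs measures, a standard device that is also used for kernels by \citet{biggs}. For $s\in T$, let $\omega_s$ be the distribution whose density with respect to $\omega$ is proportional to the last integrand. Put
\[
p_s=1+\int\|A\|_F^2\,d\omega_s+\KL(\omega_s\|\omega),\qquad
B_s=\frac1{p_s}\int A^\circ\,d\omega_s ,
\]
where $A^\circ$ is $A$ with its diagonal set to zero. On sign vectors, $q_A(s)=s^\top A^\circ s$. The equality case of (F1), with $\log5>1$, gives
\begin{equation}\label{eq:signal}
s^\top B_ss>\lambda\qquad\text{for all }s\in T .
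\end{equation}

To bound the noise, let
\[
M(\varepsilon)=1+\sum_{\pm}\int\exp\big(\pm c_0q_A(\varepsilon)-\|A\|_F^2\big)\,\omega(dA).
\]
Then $\E M(\varepsilon)\le3$ by (F2). By (F1), $c_0\,p_s\,|\varepsilon^\top B_s\varepsilon|\le p_s+\log M(\varepsilon)$ for every $s\in T$. Since $p_s\ge1$ and $M\ge1$,
\[
\E\exp\Big(c_0\max_{s\in T}|\varepsilon^\top B_s\varepsilon|\Big)\le3e .
\]
By Lemma~\ref{lem:cvar}(a), the family $\mathcal B=\{B_s:s\in T\}$ has $\kappa\tau_\alpha\le\kappa c_0^{-1}\log(3e/\alpha)=\lambda$.

Finally, Lemma~\ref{lem:realize} realizes $\mathcal B$ by kernels, up to a common positive factor that does not affect the test. We fix one family $\mathcal B$ for each of the finitely many possible sets $T$, so the class is measurable. By \eqref{eq:signal}, $\sup_k\widehat\gamma_k^2>\kappa\tau_\alpha$ whenever $\sigma\in T$. The theorem follows from \eqref{eq:inT}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

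We first show that a small perturbation of the uniform law, with no correlations of order at most $r$, can be coupled to the uniform law at little cost to polynomials of degree $r$. The moment correction is in the spirit of \citet{alon}.

\begin{lemma}\label{lem:couple}
Let $1\le d\le L$ and $0<a\le1/(2L)$. Let $\sigma\in\{\pm1\}^d$ have density $\mu$ with respect to the uniform law. Suppose that $|\mu-1|\le a^r/2$, and that $\E\sigma^I=0$ for $1\le|I|\le r$. Then $\sigma$ can be coupled with a uniform $\varepsilon$ so that
\[
\E[\varepsilon^I\mid\sigma]=(1-2a)^{|I|}\sigma^I\qquad\text{for all }|I|\le r .
\]
\end{lemma}

\begin{proof}
Let $s_J$ be the sign vector that is negative exactly on $J$. Expanding a polynomial $G$ of degree at most $r$ in the variables $(1-s_i)/2$ gives
\[
\E G(\varepsilon)=\sum_{|J'|\le r}2^{-|J'|}\sum_{J\subseteq J'}(-1)^{|J'\setminus J|}G(s_J)=\int G\,d\Sigma .
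\]
Here $\Sigma$ is a signed measure on $\{s_J:|J|\le r\}$, and $|\Sigma(s_J)|\le(L+1)^{r-|J|}\le a^{|J|-r}$.

Let $\pi$ be the product law in which each coordinate is negative with probability $a$. Then $\pi(s_J)\ge a^{|J|}/2$. With $\beta=a^r/2$, it follows that
\[
\nu=\pi+\beta(\mathrm{Unif}-\Sigma)
\]
is a probability measure whose density, also written $\nu$, is at least $\beta$. Its moments of order at most $r$ are those of $\pi$.

Let $f=\mu*\nu-1$, where $*$ is convolution on the cube. Then $|f|\le\beta$, and $f$ is orthogonal to all polynomials of degree at most $r$. Given $\sigma$, draw $\varepsilon$ with density $s\mapsto\nu(\sigma s)-f(s)$, where the product is coordinatewise. This density is nonnegative, integrates to one, and has the required moments. Its average over $\sigma$ is $\mu*\nu-f=1$, so $\varepsilon$ is uniform.
\end{proof}

We now prove the theorem. Put $w=r+1$ and
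\[
\ell=\lceil2\log n\rceil+1,\quad L=w\ell,\quad a=\frac{\epsilon}{4rL},\quad
\delta=\frac{a^r}{4L},\quad p=\frac{1000}{\epsilon\,\delta^2\binom nw}.
\]
For large $n$ we have $p\le1$. Since $\delta$ is of order $(\log n)^{-w}$, we can choose $c$ so that every $N$ in the theorem satisfies
\begin{equation}\label{eq:theta}
N\le n^2\qquad\text{and}\qquad\theta:=2(2N)^rp\le\frac{\epsilon}{100w}.
\end{equation}
Fix an even integer $M\ge200n^4/\epsilon$.

\emph{Step 1: A random alternative.}
The construction is a noisy planted parity problem in which the sign of each constraint is secret-shared among its members. Draw $\eta\in\{\pm1\}^M$ uniformly among the vectors with sum zero. Declare each $w$-subset $e$ of $[M]$ an \emph{edge}, independently with probability $p$. If $e$ is an edge, draw signs $(y_{i,e})_{i\in e}$ with probabilities
\[
2^{-w}\Big(1+\delta\prod_{i\in e}\eta_iy_{i,e}\Big),
\]
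independently over edges. Otherwise put $y_{i,e}=0$ for $i\in e$.

Let $x_i=(i,(y_{i,e})_{e\ni i})$, and let $\mathcal X$ be the finite set of all possible records of this form. Let $P$ be uniform on $\{x_i:\eta_i=1\}$ and $Q$ uniform on $\{x_i:\eta_i=-1\}$. Until the last step, probabilities include the randomness of $(P,Q)$.

\emph{Step 2: A test with $n$ observations.}
For $w$ records whose indices are distinct and form the set $e$, let $\chi=\prod_{i\in e}y_{i,e}$. If the indices are not distinct, let $\chi=0$. Blind a sample of $n$ pairs, and put
\[
S=\sum_{I\subseteq[n],\,|I|=w}\chi(U_I)\,\sigma^I,\qquad
S_2=\sum_{I\subseteq[n],\,|I|=w}\chi(U_I)^2 .
\]
Let $\phi$ be the probability, over the blinding, that $S>2\sqrt{S_2}$. When the two laws agree, $\E[S^2\mid\bZ]=S_2$, so $\phi$ has level $1/4$.

Under the random alternative, condition on $\eta$, $\sigma$ and the sampled indices. The indices are distinct except with probability $2n^2/M\le\epsilon/100$. In that case the terms of $S$ are independent. With $m=p\binom nw$, we have $\E S=\delta m$, $\operatorname{Var}S\le m$ and $\E S_2=m$. Hence
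\[
\Pr(S\le\delta m/2)+\Pr\big(2\sqrt{S_2}\ge\delta m/2\big)\le\frac{20}{\delta^2m}=\frac{\epsilon}{50}.
\]
The average type II error is thus at most $3\epsilon/100$. By Markov's inequality,
\begin{equation}\label{eq:powerful}
\Pr\big(\E_{P,Q}\,\phi<2/3\big)\le\epsilon/10 .
\end{equation}

\emph{Step 3: The edges inside a sample of $N$ pairs.}
The $2N$ sampled indices are distinct except with probability $\epsilon/100$. Assume that they are. The edges contained in the sample define a hypergraph on $[N]$, by replacing each index with the number of its pair. Call $\bZ$ \emph{good} if the indices are distinct, no such edge contains both members of a pair, and this hypergraph is a forest whose components have fewer than $\ell$ edges. Here a forest is a hypergraph whose vertex--edge incidence graph has no cycle.

The expected number of edges that contain a pair is at most $N(2N)^{r-1}p\le\theta$. For $j\ge2$, the expected number of cycles through $j$ edges is at most $N^j(4(2N)^{r-1}p)^j=\theta^j$.

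To bound the components, start from one pair and examine, one at a time, the $w$-sets that meet a pair already reached. Stop when $\ell$ edges have been found or no such set remains. At most $2w\ell(2N)^r$ sets are examined, so the chance of finding $\ell$ edges is at most $(3w\theta)^\ell$. By \eqref{eq:theta} and the choice of $\ell$,
\begin{equation}\label{eq:bad}
\Pr(\bZ\text{ is not good})\le\frac{\epsilon}{100}+2\theta+N(3w\theta)^\ell\le\frac\epsilon2 .
\end{equation}

\emph{Step 4: The law of the labels.}
Fix a good $\bZ$. The value of $\eta$ is $\sigma_i$ at the index of $U_i$ and $-\sigma_i$ at the index of $V_i$. Every $\sigma$ thus prescribes $N$ positive and $N$ negative values, so the indices alone carry no information about $\sigma$. For an edge that is only partly sampled, the observed signs $y_{i,e}$ are uniform whatever $\eta$ is. By Bayes' rule, the density of $\sigma$ given $\bZ$ is proportional to
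\[
\prod_e\big(1+\delta b_e\sigma^e\big).
\]
Here $e$ runs over the edges of the forest on $[N]$, and the signs $b_e$ are determined by $\bZ$.

A connected subforest with $j\ge1$ edges has $(w-1)j+1$ vertices and total degree $wj$. It therefore has at least $(w-2)j+2\ge w$ vertices of degree one. So, when the product is expanded, every nonempty set of edges contributes a monomial of degree at least $w=r+1$. The product is therefore already normalized. The components are independent, and none has a nonzero moment of order $1,\dots,r$.

Each component has at most $L$ vertices and at most $L$ edges, so its density is within $2L\delta=a^r/2$ of one. Apply Lemma~\ref{lem:couple} independently to the components. We obtain $\varepsilon$, uniform given $\bZ$, such that
\[
\E[G(\varepsilon)\mid\sigma,\bZ]=(1-2a)^rG(\sigma)
\]
for every homogeneous multilinear $G$ of degree $r$. Since $(1-2a)^{-r}\le1+\epsilon$, every class of order $r$ satisfies
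\[
\Gamma(\sigma)\le(1+\epsilon)\,\E[\Gamma(\varepsilon)\mid\sigma,\bZ].
\]

\emph{Step 5: Conclusion.}
By Lemma~\ref{lem:cvar}(b) and \eqref{eq:bad}, $\Pr(\Gamma(\sigma)>(1+\epsilon)\tau_\alpha)\le\alpha+\epsilon/2$. In view of \eqref{eq:powerful}, some pair $(P,Q)$ with $\E_{P,Q}\phi\ge2/3$ has rejection probability at most $(\alpha+\epsilon/2)/(1-\epsilon/10)\le\alpha+\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

We use the notation of (F4). The idea is that $u$ must grow like $t^3$ unless the score has substantial Hermite components of degree zero or one in the noise. Two nearly independent observations turn such components into quadratic forms that would violate \eqref{eq:HW}. Comparing correlated copies through Hermite expansions is a familiar tool in the study of noise sensitivity \citep{chatterjee}.

Let $t\le1/2$, $\varrho=t/(1-t)$ and $z=\sqrt{1-t}\,\xi-\sqrt t\,g$. Write $m=\nabla\varphi(W)$ and $H=\nabla^2\varphi(W)$. Differentiating the density of $W$, and using $z=(\xi-\sqrt t\,W)/\sqrt{1-t}$, gives
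\begin{equation}\label{eq:score}
m=\sqrt\varrho\;\E[z\mid W],\qquad H+mm^\top=\varrho\,\E[zz^\top-I\mid W].
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
u(t)\le\varrho\,\E|z|^2\le2tN .
\end{equation}
By (F4), $u$ is nondecreasing. In Steps 1 to 3 we assume that $t\le1/(4\lambda)$, and we put
\[
\delta=(\lambda\varrho)^{1/4}\le1,\qquad\Xi=u(2t)+v(t)+2 .
\]

\emph{Step 1: The vector $z$ satisfies $\mathrm{HW}(4\lambda)$.}
Let $A$ be symmetric with $\|A\|_{\op}\le1$. Put $B=A/(4\lambda)$ and $B'=(1-t)B(I-2tB)^{-1}$. Integrating over $g$ gives
\[
\E_g\,e^{q_B(z)}=\exp\Big(q_{B'}(\xi)+\tr B'-\tr B-\tfrac12\log\det(I-2tB)\Big).
\]
For an eigenvalue $x\in[-1/4,1/4]$ of $B$,
\[
\frac{(1-t)x}{1-2tx}-x-\tfrac12\log(1-2tx)\le(1-t)(x+4tx^2)-x+tx+2t^2x^2\le2x^2 .
\]
Moreover, $\|\lambda B'\|_{\op}\le1$ and $\|\lambda B'\|_F^2\le\|A\|_F^2/4$. Applying \eqref{eq:HW} to $\lambda B'$ gives $\E e^{q_B(z)}\le5e^{\|A\|_F^2}$.

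\emph{Step 2: Two nearly independent observations.}
Let $g_0,g_1\sim\mathcal N$ be independent of each other and of $\xi$. Let $W_0=\sqrt{2t}\,\xi+\sqrt{1-2t}\,g_0$, and realize $W$ together with a second copy as
\[
W=\frac{W_0+g_1}{\sqrt2},\qquad W'=\frac{W_0-g_1}{\sqrt2}.
\]
Given $\xi$, each is Gaussian with mean $\sqrt t\,\xi$ and covariance $(1-t)I$, and their correlation is $-\varrho$. The pair is a rotation of $(W_0,g_1)$, so its mutual information satisfies
\[
I(W;W')\le\KL\big(\mathrm{Law}(W,W')\,\|\,\mathcal N\otimes\mathcal N\big)=D(2t)\le u(2t).
\]

Let $A=A(W')$ be symmetric with $\|A\|_{\op}\le1$, and consider
\[
f(W,W')=\frac1{4\lambda}\big\langle A,\E[zz^\top-I\mid W]\big\rangle-\|A\|_F^2 .
\]
Under the product of the marginal laws, $\E e^f\le5$ by Jensen's inequality and Step 1. Hence (F1) and \eqref{eq:score} give, under the joint law,
\begin{equation}\label{eq:T1}
\E\langle A,H+mm^\top\rangle\le4\delta^4\big(\E\|A\|_F^2+\Xi\big).
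\end{equation}
If $\Pi=\Pi(W')$ is an orthogonal projection, then \eqref{eq:score} and Jensen's inequality give $|\Pi m|^2\le\varrho\tr\Pi+\langle\Pi,H+mm^\top\rangle$. Since $\varrho\le\delta^4$,
\begin{equation}\label{eq:T2}
\E|\Pi m|^2\le5\delta^4\big(\E\tr\Pi+\Xi\big).
\end{equation}

\emph{Step 3: The first two Hermite components are small.}
Let $m'=\nabla\varphi(W')$ and $H'=\nabla^2\varphi(W')$. Let $\bar m=\E[m\mid\xi]$ and $\bar H=\E[H\mid\xi]$. Given $\xi$, the correlation between the two copies multiplies the Hermite component of degree $j$ by $(-\varrho)^j$. Therefore
\begin{equation}\label{eq:stable}
\E|\bar m|^2\le\E\langle m,m'\rangle+\delta^4\Xi,\qquad
\E\|\bar H\|_F^2\le\E\langle H,H'\rangle+\delta^4\Xi .
\end{equation}
Apply \eqref{eq:T2} to the projection onto $m'$. By Cauchy--Schwarz, $\E\langle m,m'\rangle\le\sqrt{10}\,\delta^2\Xi$, and so
\begin{equation}\label{eq:level0}
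\E|\bar m|^2\le5\delta\,\Xi .
\end{equation}

Next let $\Pi$ project onto the eigenvectors of $H'$ whose eigenvalues exceed $\delta$ in absolute value. Write $H'=A+\Pi H'$. Then
\[
\|A\|_{\op}\le\delta,\qquad\E\|A\|_F^2\le\Xi,\qquad\E\tr\Pi\le\Xi/\delta^2 .
\]
By \eqref{eq:T1},
\[
\E\langle A,H\rangle\le8\delta^4\Xi+\delta\,\E|m|^2\le9\delta\,\Xi .
\]
For the other part, condition on $(\xi,W')$. Then $W$ is Gaussian with covariance $\frac{1-2t}{1-t}I\succeq\frac12I$. Gaussian integration by parts and Bessel's inequality give
\[
\big\|\Pi\,\E[H\mid\xi,W']\big\|_F^2\le2\,\E\big[|\Pi m|^2\,\big|\,\xi,W'\big].
\]
By Cauchy--Schwarz and \eqref{eq:T2},
\[
\E\langle\Pi H',H\rangle\le\big(2\,\Xi\,\E|\Pi m|^2\big)^{1/2}\le\sqrt{20}\,\delta\,\Xi .
\]
Together with \eqref{eq:stable}, these bounds give
\begin{equation}\label{eq:level1}
\E\|\bar H\|_F^2\le15\delta\,\Xi .
\end{equation}

\emph{Step 4: Growth of the Fisher information.}
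Given $\xi$, expand $m$ in Hermite polynomials of $g$. Let $a_j$ be the expected squared norm of the component of degree $j$. Then
\[
u=\sum_ja_j,\qquad(1-t)v=\sum_jja_j,\qquad a_0=\E|\bar m|^2,\qquad a_1=(1-t)\,\E\|\bar H\|_F^2 .
\]
By \eqref{eq:level0} and \eqref{eq:level1}, $v\ge2u-2a_0-a_1\ge2u-25\delta\,\Xi$. Since $tu'=u+v$ and $\varrho\le2t$, we conclude that
\begin{equation}\label{eq:growth}
tu'(t)\ge3u(t)-30(\lambda t)^{1/4}\big(u(2t)+tu'(t)+2\big)\qquad\text{for }t\le\frac1{4\lambda}.
\end{equation}

Fix $t_0\in(0,1/2]$. Since $D\le u/2$, it suffices to prove that $u(t_0)\le1+C_1\lambda^2Nt_0^3$. For $t_0\ge1/(4\lambda)$ this follows from \eqref{eq:crude}. So assume that $t_0<1/(4\lambda)$ and $u(t_0)\ge1$. Let
\[
\beta(t)=t^3\exp\big(-1600(\lambda t)^{1/4}\big),
\]
and let $t_*$ maximize $u/\beta$ on $[t_0,1/(2\lambda)]$.

Suppose that $t_*\le1/(4\lambda)$, and put $y=(\lambda t_*)^{1/4}$. Maximality gives
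\[
u(2t_*)\le8u(t_*),\qquad t_*u'(t_*)\le(3-400y)\,u(t_*).
\]
Since $u(t_*)\ge1$, the last bracket in \eqref{eq:growth} is at most $13u(t_*)$. Thus $t_*u'(t_*)\ge(3-390y)\,u(t_*)$, a contradiction.

Hence $t_*>1/(4\lambda)$, and \eqref{eq:crude} gives
\[
u(t_0)\le\beta(t_0)\,\frac{u(t_*)}{\beta(t_*)}\le t_0^3\,\frac{2t_*N}{\beta(t_*)}\le C_1\lambda^2Nt_0^3
\]
for a universal constant $C_1$. \qed

\subsection{Proof of Lemma~\ref{lem:realize}}\label{sec:proof-realize}

Let $(d_{ij})_{i,j\le2N}$ be symmetric with zero diagonal and with all off-diagonal entries sufficiently close to some $d>0$. The matrix $\frac12(d_{1i}^2+d_{1j}^2-d_{ij}^2)_{i,j\ge2}$ is then close to $\frac{d^2}2(I+\mathbf 1\mathbf 1^\top)$, so it is positive definite. Hence the $d_{ij}$ are the distances between $2N$ points of $\R^{2N}$.

Fix a small $\theta_0>0$, common to all $B\in\mathcal B$. For the Gaussian kernel, choose the images of the observations so that $k(U_i,U_j)=1/2+\theta_0B_{ij}$ for $i\ne j$, and $k=1/2$ on all other pairs of distinct observations. For the distance-induced kernel, make the corresponding distances $1-2\theta_0B_{ij}$ and $1$. Set $h=0$ away from the observations. In both cases \eqref{eq:form} gives $G_k=\theta_0B/(N(N-1))$. \qed

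\end{document}
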